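\documentclass[conference,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\newcommand{\inset}[1]{\mathsf{in}(#1)}
\newcommand{\outset}[1]{\mathsf{out}(#1)}
\newcommand{\cb}{\hat{c}_{\mathrm{b}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Zero-Error Equivalence\\ Between Secure Network and Index Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ong, Vellambi, Kliewer, and Yeoh mapped every acyclic secure network-coding instance to an equivalent secure index-coding instance, under zero-error decoding and perfect secrecy. We derive both directions of their theorem from a single one-line inequality, allowing non-linear codes, randomised encoding, and arbitrarily distributed independent messages. We also give a short proof for their mapping from index to network coding, when every message has full support and is wanted by a receiver that lacks it. That equivalence can fail without either condition; the second can be dropped by adding demands at one vertex.
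\end{abstract}

\section{Introduction}

A reduction between two communication problems lets codes and impossibility results for one be reused for the other. A notable example is the reduction of network coding to index coding, found for linear codes by El Rouayheb, Sprintson, and Georghiades~\cite{esg} and for general codes by Effros, El Rouayheb, and Langberg~\cite{eel}.

Ong, Vellambi, Kliewer, and Yeoh~\cite{ovky} carried this reduction over to networks with eavesdroppers and randomised encoders. Their main theorem \cite[Thm.~2]{ovky} maps secure network coding to secure index coding, and a companion \cite[Thm.~1]{ovky} goes the other way. They later considered non-zero error and leakage~\cite{okvy,jsait}, which we do not treat.

The code translations in these papers are easy to state, and the work lies in verifying them. Effros et al.\ obtain decodability of the network code by counting preimages of a deterministic index encoder, with the help of an extra receiver. In~\cite{ovky}, security of the index code takes a chain of entropy identities and two Markov chains. Security of the network code rests on an equality of distributions that needs a further argument (see Remark~\ref{rem:rate}).

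In this paper, we keep the translations and replace all three verifications by one observation: \emph{the broadcast is independent of the network's messages and keys}. Its proof is inequality~\eqref{eq:key}, which uses no property of the encoder except the size of its range, so randomised encoders need no separate treatment. The equality of alphabet sizes behind it was identified as the key point by Effros et al., and \eqref{eq:key} is a probabilistic counterpart of their count. Our contribution is to use it in this form to settle both directions of the main theorem, which is Theorem~\ref{thm:n2i} below. No entropy is computed anywhere. Our comparison is with the proofs in \cite{eel,ovky}; we have not been able to compare line by line with the network-to-index proofs in \cite{okvy,jsait}.

The companion theorem is false in the generality in which it was stated (Remark~\ref{rem:counter}). Theorem~\ref{thm:i2n} is a corrected form for messages with full support. Unlike the later version \cite[Thm.~1]{okvy}, it lets every vertex randomise. Sections~\ref{sec:i2n} and~\ref{sec:n2i} can be read independently.

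\section{Problem Definition and Notation}

All alphabets are finite, and sizes such as $2^{c_en}$ are taken to be integers. Equalities between random variables hold with probability one. We write $[m]=\{1,\dots,m\}$ and $X_{\mathcal A}=(X_a)_{a\in\mathcal A}$. The edges entering and leaving a vertex $v$ form the sets $\inset{v}$ and $\outset{v}$.

Suppose that an equality involving $V$ and $K$ holds, and that $K$ is independent of $V$. Then it still holds when $K$ is replaced by any value of positive probability. We call this \emph{freezing}~$K$.

\subsection{Secure network coding}

\subsubsection{Instances}
The model is that of Chan and Grant~\cite{cg}, as used in~\cite{ovky}. An instance $I$ has a directed acyclic graph $(\mathcal V,\mathcal E)$ with edge capacities $c_e$, and independent messages $X_s\in[2^{R_sn}]$, $s\in\mathcal S$, which need not be uniform. Each message originates at one vertex and is demanded by a possibly empty set of vertices. Each eavesdropper $r\in\mathcal R$ has a target set $\mathcal A_r\subseteq\mathcal S$ and taps the edges in $\mathcal B_r\subseteq\mathcal E$.

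\subsubsection{Codes}
Each vertex $v$ holds a private key $Z_v$. The keys and messages are mutually independent. An edge $e\in\outset{v}$ carries a symbol in $[2^{c_en}]$, computed by a function $f_e$ from the symbols on $\inset{v}$, the messages originating at $v$, and $Z_v$. A decoder $g_v$ has the same inputs except $Z_v$. The code is \emph{deterministic} if it uses no keys.

\subsubsection{Security and feasibility}
A code is \emph{secure} if every $g_v$ returns the messages demanded at $v$ and, for every $r$, the vector of symbols on $\mathcal B_r$ is independent of $X_{\mathcal A_r}$. If such a code exists, $I$ is \emph{$(R_{\mathcal S},n)$-feasible}.

\subsection{Secure index coding}

\subsubsection{Instances}
The model is that of Dau, Skachek, and Chee~\cite{dsc}, again as used in~\cite{ovky}. In an instance $\hat I$, one sender holds independent messages $X_s\in[2^{\hat R_sn}]$, $s\in\hat{\mathcal S}$. Receiver $t$ has $X_{\hat{\mathcal H}_t}$ and wants $X_{\hat{\mathcal W}_t}$. Eavesdropper $r$ has $X_{\hat{\mathcal B}_r}$ and targets $X_{\hat{\mathcal A}_r}$, where $\hat{\mathcal A}_r\cap\hat{\mathcal B}_r=\emptyset$.

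\subsubsection{Codes}
The sender broadcasts $C=\hat f(X_{\hat{\mathcal S}},\hat Z)\in[2^{\cb n}]$, where the private key $\hat Z$ is independent of the messages. Receiver $t$ outputs $\hat g_t(C,X_{\hat{\mathcal H}_t})$.

\subsubsection{Security and feasibility}
A code is \emph{secure} if every receiver outputs what it wants and, for every $r$, the pair $(C,X_{\hat{\mathcal B}_r})$ is independent of $X_{\hat{\mathcal A}_r}$. If such a code exists, $\hat I$ is \emph{$(\hat R_{\hat{\mathcal S}},\cb,n)$-feasible}.

\section{Mapping from Secure Index Coding to\\ Secure Network Coding}\label{sec:i2n}

Let $\hat I$ have messages indexed by $[k]$ and receivers indexed by $[\ell]$, and fix $\cb$. Call a message \emph{idle} if no receiver both wants and lacks it.

\noindent\underline{Index-to-network coding mapping}:
\begin{itemize}
\item The vertices are $s_1,\dots,s_k,t_1,\dots,t_\ell,1,2$. Edges of capacity $\hat R_i$ run from $s_i$ to $1$, and to each $t_j$ with $i\in\hat{\mathcal H}_j$. Edges of capacity $\cb$ run from $1$ to $2$, and from $2$ to each~$t_j$.
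\item Message $X_i$ keeps its rate and distribution. It originates at $s_i$ and is demanded by each $t_j$ with $i\in\hat{\mathcal W}_j$.
\item Eavesdropper $r$ targets $\hat{\mathcal A}_r$. It taps $(1,2)$ and every edge leaving a vertex $s_i$ with $i\in\hat{\mathcal B}_r$.
\item Vertex $1$ demands the idle messages.
\end{itemize}
The first three items are the mapping of~\cite{ovky}. The fourth is our amendment, and it changes nothing if no message is idle.

\begin{theorem}\label{thm:i2n}
Suppose that each message of $\hat I$ takes every value in its alphabet with positive probability, and let $I$ be given by the mapping above. Then $\hat I$ is $(\hat R_{\hat{\mathcal S}},\cb,n)$-feasible if and only if $I$ is $(\hat R_{\hat{\mathcal S}},n)$-feasible.
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:i2n}]
Write $X=X_{[k]}$.

\noindent\underline{$\hat I$ is feasible $\Rightarrow$ $I$ is feasible:}

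Let $s_i$ send $X_i$ on all its edges. Vertex $1$ then knows $X$ and acts as the sender, vertex $2$ forwards $C$, and $t_j$ acts as receiver $j$. Every receiver and eavesdropper sees exactly what it saw in $\hat I$.

\noindent\underline{$I$ is feasible $\Rightarrow$ $\hat I$ is feasible:}

Take a secure network code. Let $U_i$ be the symbol on $(s_i,1)$, and $C$ the symbol on $(1,2)$.

Some vertex demanding $X_i$ can be reached from $s_i$ only through $(s_i,1)$. Hence $X_i$ is a function of $U_i$ and of the messages and keys of the vertices other than $s_i$. Freezing the latter gives $X_i=\psi_i(U_i)$. By full support, $\psi_i$ maps $[2^{\hat R_in}]$ onto itself. It is therefore a bijection: $U_i$ is a relabelling of~$X_i$.

It follows that $C$ is a function of $(X,Z_1)$, which we take as the index encoder. The pair $(C,X_{\hat{\mathcal B}_r})$ is determined by the symbols that eavesdropper $r$ taps in $I$, so it is independent of $X_{\hat{\mathcal A}_r}$. Finally, the output of $t_j$ is a function of $C$, $X_{\hat{\mathcal H}_j}$, and the keys other than $Z_1$. These keys are independent of $(X,C)$, and freezing them gives a decoder for receiver $j$.
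\end{IEEEproof}

In both directions $\hat Z$ and $Z_1$ have the same distribution, so the theorem also holds under a common bound on their alphabet sizes.

\begin{remark}\label{rem:counter}
Neither the amendment nor full support can be omitted. Let $X_1,X_2$ be uniform bits, and let receiver $1$ have $X_2$ and want $X_1$, as in \cite[Ex.~1]{ovyky}. Add an eavesdropper that has nothing and targets the pair $(X_1,X_2)$. A broadcast independent of this pair is useless to the receiver, so no secure index code exists. Yet the unamended network with unit rates and capacities is feasible: $s_2$ sends a fresh uniform bit $K$ to $1$ and $t_1$, and $(1,2)$ carries $X_1\oplus K$. This contradicts \cite[Thm.~1]{ovky} as stated.

Now add a receiver that has $X_1$ and wants $X_2$, so that no message is idle. Regard each bit $X_i$ as lying in an alphabet of size four, and take $\cb n=2$. There is still no secure index code. In the network, $s_i$ has room to send a fresh bit $K_i$ along with $X_i$, and $(1,2)$ can securely carry $(X_1\oplus K_2,X_2\oplus K_1)$.
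\end{remark}

\begin{remark}
The version in \cite[Thm.~1]{okvy} instead requires the vertices $s_i$ to be deterministic. Under that restriction our proof needs neither the amendment nor full support, since $U_i$ is already a function of $X_i$. Only the security step changes. As observed in~\cite{okvy}, $(X_{\hat{\mathcal A}_r},C)$ depends on $X_{\hat{\mathcal B}_r}$ only through the tapped symbols $U_{\hat{\mathcal B}_r}$. Conditioning on $X_{\hat{\mathcal B}_r}$ or on $U_{\hat{\mathcal B}_r}$ thus gives this pair the same distribution, and security carries over.
\end{remark}

\section{Mapping from Secure Network Coding to\\ Secure Index Coding}\label{sec:n2i}

Let $I$ be any secure network-coding instance. We use the construction of~\cite{ovky} without change.

\noindent\underline{Augmented secure network coding}:
The instance $I'$ is $I$ with each key $Z_v$ regarded as a further message, which originates at $v$ and is neither demanded nor targeted. Let $X$ be the vector of all messages of $I'$, and $X_{o(v)}$ the part that originates at $v$.

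\noindent\underline{Network-to-index coding mapping}:
\begin{itemize}
\item The messages of $\hat I$ are those in $X$, with the same rates and distributions, and one more message $Y_e$ for each edge $e$. The vector $Y=Y_{\mathcal E}$ is independent of $X$ and uniform on $\prod_e[2^{c_en}]$.
\item For each vertex $v$ and edge $e\in\outset{v}$, receiver $e$ has $(Y_{\inset{v}},X_{o(v)})$ and wants $Y_e$.
\item For each vertex $v$ with a demand, receiver $v$ has $(Y_{\inset{v}},X_{o(v)})$ and wants the messages demanded at $v$.
\item Eavesdropper $r$ has $Y_{\mathcal B_r}$ and targets $X_{\mathcal A_r}$.
\item The broadcast rate is $\cb=\sum_ec_e$.
\end{itemize}
Thus the alphabets of $Y$ and $C$ have the same size $N=2^{\cb n}$.

As in~\cite{ovky}, the key messages of $\hat I$ are distributed as the keys used in $I$. We prove the equivalence for each fixed choice of these distributions. It therefore also holds when they may be chosen freely on both sides, on the key alphabets prescribed in~\cite{ovky} or on any others.

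\begin{theorem}[{\cite[Thm.~2]{ovky}}]\label{thm:n2i}
Let $\hat I$, its rates $\hat R_{\hat{\mathcal S}}$, and $\cb$ be obtained from a secure network-coding instance $I$ as above. For all $R_{\mathcal S}$ and $n$, and all distributions of the independent messages and keys, $I$ is $(R_{\mathcal S},n)$-feasible with these keys if and only if $\hat I$ is $(\hat R_{\hat{\mathcal S}},\cb,n)$-feasible.
\end{theorem}

Both directions use the following fact.

\begin{lemma}\label{lem}
Let $Y$ be uniform on $N$ values and independent of $X$. Let $C$ have an alphabet of size $N$. If $Y=\phi(C,X)$ for some function $\phi$, then $C$ is uniform and independent of $X$.
\end{lemma}

\begin{IEEEproof}
For all $x$ and $\sigma$,
\begin{align}
\Pr[X=x,\,C=\sigma]&\le\Pr[X=x,\,Y=\phi(\sigma,x)]\notag\\
&=\Pr[X=x]/N.\label{eq:key}
\end{align}
Both ends sum to $1$ over $(x,\sigma)$, so equality always holds.
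\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:n2i}]
A code for $I$ is a deterministic code for $I'$ in which $g_v$ does not read $Z_v$. This restriction costs nothing. By acyclicity, $Z_v$ is independent of the original messages together with the symbols entering $v$, so it can be frozen inside $g_v$. We may therefore work with deterministic codes for $I'$.

\noindent\underline{$I$ is feasible $\Rightarrow$ $\hat I$ is feasible:}

Let $F(X)=(F_e(X))_{e\in\mathcal E}$ be the edge symbols of a secure deterministic code for $I'$. Following~\cite{esg,eel}, broadcast
\[
C=Y+F(X),
\]
with addition modulo $2^{c_en}$ in coordinate $e$.

A receiver that has $(Y_{\inset{v}},X_{o(v)})$ finds $F_{\inset{v}}(X)$ by subtraction, and then knows all that vertex $v$ knows. It can thus compute the messages demanded at $v$, as well as $Y_e=C_e-F_e(X)$ for each $e\in\outset{v}$.

Since $Y=C-F(X)$, Lemma~\ref{lem} shows that $C$ is independent of $X$. As the network code is secure, $X_{\mathcal A_r}$, $F_{\mathcal B_r}(X)$, and $C$ are mutually independent. The last two determine the eavesdropper's view $(C,Y_{\mathcal B_r})$, so the index code is secure.

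\noindent\underline{$\hat I$ is feasible $\Rightarrow$ $I$ is feasible:}

Take a secure index code, deterministic or randomised. Following~\cite{eel}, associate with each broadcast value $\sigma$ the deterministic code for $I'$ with
\[
f_e=\hat g_e(\sigma,\cdot),\qquad g_v=\hat g_v(\sigma,\cdot).
\]
Let $F^\sigma(x)$ be its vector of edge symbols on input $x$. Correct decoding at the edge receivers means that
\[
Y_e=\hat g_e(C,Y_{\inset{v}},X_{o(v)}),\qquad v\in\mathcal V,\ e\in\outset{v}.
\]
This is the recursion that defines $F^C(X)$ along the acyclic graph, so $Y=F^C(X)$. By Lemma~\ref{lem}, $C$ is uniform and independent of $X$.

Now fix any $\sigma$ and condition on $C=\sigma$, an event of probability $1/N$. Then $X$ keeps its distribution and $Y=F^\sigma(X)$. In other words, $(X,Y)$ is distributed exactly as the messages and edge symbols of the network code associated with $\sigma$. Each decoder $\hat g_v(\sigma,\cdot)$ is still correct with probability one. Moreover, $X_{\mathcal A_r}$ is still independent of $Y_{\mathcal B_r}$, because it was independent of the pair $(C,Y_{\mathcal B_r})$. Hence this network code is secure.
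\end{IEEEproof}

\begin{remark}\label{rem:rate}
The equality of distributions in the last paragraph is asserted in~\cite{ovky} without reference to the value of $\cb$. That value must be used somewhere: with no eavesdroppers and a large enough broadcast rate, $\hat I$ is feasible whatever the network. Inequality~\eqref{eq:key} supplies this step.
\end{remark}

\end{document}
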